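\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{\textbf{The exact detection boundary for changes in mean of
heteroskedastic time series}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}

We determine which changes in the mean of independent Gaussian observations
can be detected when the mean and the variance are both of unknown form.
Suppose that under the alternative the mean stays in an interval of length
$2M$ and the variance in an interval of length $\Delta>0$. The minimax
boundary for the mean square variation of the mean does not tend to zero. It
converges to $E\min(\tau,\Delta)$, where $\tau$ is the exit time of a Brownian
motion from $(-M,M)$, and it exceeds this limit by a term of exact order
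$(\log n)^{-2/3}$. For $\Delta=0$ the boundary is equivalent to
$M^{2}\log\log n/(2\log n)$. If the mean switches between two levels at
arbitrary dates and the standard deviations are bounded by $\sigma_{\max}$,
the smallest detectable jump is equivalent to $\pi\sigma_{\max}/\sqrt{\log n}$.
With three levels, jumps of any fixed size can be undetectable. One test,
which has no tuning parameter and keeps its level for every sample size and
every variance sequence, attains these boundaries.

\textit{AMS classification codes:} 62G10, 62C20, 60G40, 62M10

\section{Introduction}

Many tests for a change in mean allow the variance to change too. Boutahar
(2011), motivated by the model of St\u{a}ric\u{a} and Granger (2005) for stock
returns, studies the CUSUM statistic with a deterministic variance of unknown
form. He proves its consistency against an abrupt break and against a smooth
transition. When the variance is a function of rescaled time, the null limit
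of this statistic depends on that function, and Zhou (2013) and G\'{o}recki et
al. (2018) provide valid calibrations. Heinrichs and Mies (2026) obtain
pivotal self-normalized tests. Pein et al. (2017) treat multiple breaks with a
different variance on each segment, and Heinrichs (2026) tests against a
general mean function of rescaled time.

The power results of these papers concern means with some structure in time.
The problem stated by Boutahar (2011) imposes none. One observes
\begin{equation}
y_{t}=\mu_{t}+\sigma_{t}\varepsilon_{t},\qquad 1\leq t\leq n,  \label{yt}
\end{equation}
where the $\varepsilon_{t}$ are independent $N(0,1)$, and $\mu=(\mu_{t})$ and
$\sigma=(\sigma_{t})$ are unknown deterministic sequences with $\sigma_t>0$.
The hypotheses are
\begin{equation}
H_{0}:\mu_{1}=\dots=\mu_{n}\qquad\text{and}\qquad H_{1}:\mu\text{ is not
constant}.  \label{h01}
\end{equation}
In this paper we find how far from constant the mean must be for (\ref{h01})
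to be testable. We measure the change by
\begin{equation*}
d^{2}(\mu)=\min_{m\in\mathbb{R}}\frac{1}{n}\sum_{t=1}^{n}(\mu_{t}-m)^{2}.
\end{equation*}
Some bounds are needed under $H_{1}$. Large variances drown any change, and
independent Gaussian means only add to the variance, which is the classical
nonidentifiability of normal mixtures (Teicher (1960)). For $M>0$ and
$0<a\leq b$ we therefore put $\Delta=b-a$ and
\begin{align*}
\Theta_{n}&=\{(\mu,\sigma):\ \max_{t}\mu_{t}-\min_{t}\mu_{t}\leq 2M,\quad
a\leq\sigma_{t}^{2}\leq b\text{ for all }t\},\\
\Theta_{n}(r)&=\{(\mu,\sigma)\in\Theta_{n}:\ d^{2}(\mu)\geq r\}.
\end{align*}
Under $H_{0}$ the common mean and the variances are unrestricted.

With known variances the critical order of $r$ is $n^{-1/2}$; see Baraud
(2002) and, for unequal variances, Laurent et al. (2012) and Chhor et al.
(2022). Carpentier and Verzelen (2019) show that an unknown constant variance
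makes dense signals much harder to detect. The closest result that we know is
due to Kotekal (2024): if the means are bounded, a constant variance is
identified, and the optimal error in estimating it is of order
$\log\log n/\log n$.

One might expect a slow rate of the same kind for (\ref{h01}). In fact bounded
means can be hidden exactly. Let $W$ be a standard Brownian motion,
$\tau=\inf\{w:|W_{w}|=M\}$ and $T=\min(\tau,\Delta)$. Given the path up to
$T$, the variable $W_{b}$ is $N(W_{T},b-T)$. Hence, for an independent
standard normal $\varepsilon$,
\begin{equation}
W_{T}+\sqrt{b-T}\,\varepsilon\sim N(0,b).  \label{hide}
\end{equation}
If the pairs $(\mu_{t},\sigma_{t}^{2})$ are independent copies of
$(W_{T},b-T)$, then $(\mu,\sigma)\in\Theta_{n}$, the observations are a
homoskedastic Gaussian white noise, and $d^{2}(\mu)$ converges to
$EW_{T}^{2}=ET$. We denote this number by
\begin{equation}
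\Psi(M,\Delta)=M^{2}\left\{1-\frac{32}{\pi^{3}}\sum_{l=0}^{\infty}
\frac{(-1)^{l}}{(2l+1)^{3}}\exp\left(-\frac{(2l+1)^{2}\pi^{2}\Delta}{8M^{2}}
\right)\right\}.  \label{psi}
\end{equation}

Our main result, Theorem 2, shows that in the limit no other construction
hides more, and gives the exact order of the second term. For $\Delta>0$ the
critical value $r_{n}^{\ast}$ of $r$ satisfies
\begin{equation*}
r_{n}^{\ast}-\Psi(M,\Delta)\asymp(\log n)^{-2/3}.
\end{equation*}
Theorems 3 and 4 give the boundary, with its exact constant, for $\Delta=0$
and for a mean with two levels. Theorem 5 is a local version of the upper
bound. It implies that, when the mean and the variance are step functions with
$m_{1}$ and $m_{2}$ breaks, consistent testing is possible if and only if
$\min(m_{1},m_{2})=o(n)$.

Several of our tools are classical. Representing a law by a stopped Brownian
motion is Skorokhod's idea. The duality between moment matching and polynomial
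approximation is used by Lepski et al. (1999) and Cai and Low (2011), and Wu
and Yang (2020) apply Gauss quadrature to normal mixtures. Here the exponent
$2/3$ comes from a quadrature of the exit time $\tau$. The series solution of
the heat equation that we use is the one in Tychonoff (1935). Fitting a
mixture in Kolmogorov distance goes back to Deely and Kruse (1968).

We now define the test. For $m\in\mathbb{R}$, a probability $\nu$ on
$(0,\infty)$ and a distribution function $F$, let
\begin{equation*}
F_{m,\nu}(y)=\int\Phi\left(\frac{y-m}{\sqrt{v}}\right)d\nu(v),\qquad
\dist_{m}(F)=\inf_{\nu}\Vert F-F_{m,\nu}\Vert_{\infty},
\end{equation*}
where $\Phi$ is the standard normal distribution function. For
$1\leq 2^{j}\leq n$, let $\Pi_{j}$ be the partition of the dates into the
blocks $\{t:(i-1)n2^{-j}<t\leq in2^{-j}\}$, $1\leq i\leq 2^{j}$. Write
$\widehat{F}_{I}$ for the empirical distribution function of
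$(y_{t})_{t\in I}$. Our statistic is
\begin{equation}
\K_{n}=\max_{j}\ \inf_{m\in\mathbb{R}}\ 2^{-j}\sum_{I\in\Pi_{j}}\sqrt{|I|}\
\dist_{m}(\widehat{F}_{I}).  \label{K}
\end{equation}
It is invariant under changes of location and scale, and it does not involve
$M$, $a$ or $b$.

\section{Distribution of $\K_{n}$ under the null}

Let $\kappa_{n}(\mu,\sigma)$ be the number obtained from (\ref{K}) when
$\widehat{F}_{I}$ is replaced by its expectation $\overline{F}_{I}$. For
$0<\alpha<1$ let
\begin{equation*}
c_{\alpha}=3+\sqrt{\tfrac{1}{2}\log(1+1/\alpha)}.
\end{equation*}

\textbf{Theorem 1}. \textit{In the model (\ref{yt}), for all $n$, $\mu$ and
$\sigma$,}
\begin{equation}
P\left(|\K_{n}-\kappa_{n}(\mu,\sigma)|>c_{\alpha}\right)\leq\alpha.
\label{conc}
\end{equation}
\textit{Under $H_{0}$ we have $\kappa_{n}=0$. Hence the test that rejects when
$\K_{n}>c_{\alpha}$ has level $\alpha$ for every $n$ and every $\sigma$.}

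\medskip
\textbf{Remark 1.} By conditioning, the level is kept when $\sigma$ is random
and independent of $(\varepsilon_{t})$, and in particular under independent
Student errors. The value $c_{\alpha}$ is conservative.

\medskip
All proofs are collected in the Appendix.

\section{Consistency and optimality of $\K_{n}$}

Let $A_{n}$ be sets of pairs $(\mu,\sigma)$. We say that $\K_{n}$
\textit{detects} $A_{n}$ if, for every $\alpha$, the power of the test of
Theorem 1 tends to one uniformly on $A_{n}$. We say that $A_{n}$ is
\textit{undetectable} if, for every $\alpha$ and all tests $\phi_{n}$ of level
$\alpha$ under $H_{0}$,
\begin{equation*}
\limsup_{n\rightarrow\infty}\ \inf_{(\mu,\sigma)\in A_{n}}
E_{\mu,\sigma}\phi_{n}\leq\alpha.
\end{equation*}
The tests $\phi_n$ may depend on $A_n$, and so on $M$, $a$ and $b$.

\subsection{Changes of unknown form}

\textbf{Theorem 2}. \textit{Let $M>0$ and $0<a<b$. There are constants
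$0<c<C$, depending only on $M$, $a$ and $b$, such that}

(i) \textit{$\K_{n}$ detects
$\Theta_{n}\big(\Psi(M,\Delta)+C(\log n)^{-2/3}\big)$;}

(ii) \textit{$\Theta_{n}\big(\Psi(M,\Delta)+c(\log n)^{-2/3}\big)$ is
undetectable.}

\medskip
\textbf{Remark 2.} Part (ii) holds even for tests whose level is controlled
only under homoskedasticity. Moreover, by (\ref{hide}), for fixed
$r<\Psi(M,\Delta)$ the set $\Theta_{n}(r)$ cannot be separated from the single
law $N(0,b)^{\otimes n}$. The limit $\Psi(M,\Delta)$ is therefore unchanged if
the variances are known to lie in $[a,b]$ under $H_{0}$ as well.

\medskip
When the variance is constant under the alternative, the limit is zero and the
second term has a different order.

\medskip
\textbf{Theorem 3}. \textit{Let $M>0$, $a=b>0$, $0<\eta<1$ and}
\begin{equation*}
r_{n}=\frac{M^{2}\log\log n}{2\log n}.
\end{equation*}
\textit{Then $\K_{n}$ detects $\Theta_{n}((1+\eta)r_{n})$, and
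$\Theta_{n}((1-\eta)r_{n})$ is undetectable.}

\subsection{Changes between two or three regimes}

For $h>0$ and $0<p<1/2$, let $R_{n}(h)$ be the set of pairs $(\mu,\sigma)$ such
that $0<\sigma_{t}^{2}\leq b$ for all $t$ and $\mu$ takes exactly two values,
at distance $h$, each of them on at least $pn$ dates. The number and the dates
of the switches are arbitrary.

\medskip
\textbf{Theorem 4}. \textit{Fix $b>0$ and $0<p<1/2$, and let $(h_{n})$ be a
bounded positive sequence.}

(i) \textit{If $\liminf h_{n}\sqrt{\log n}>\pi\sqrt{b}$, then $\K_{n}$ detects
$R_{n}(h_{n})$.}

(ii) \textit{If $\limsup h_{n}\sqrt{\log n}<\pi\sqrt{b}$, then $R_{n}(h_{n})$
is undetectable.}

(iii) \textit{For all $h>0$ and $0<a<b$ there is $p'>0$ such that the
following set is undetectable: the pairs with $a\leq\sigma_{t}^{2}\leq b$ and
$\mu_{t}\in\{-h,0,h\}$ for all $t$, each of the three values being taken on at
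least $p'n$ dates.}

\subsection{Abrupt and smooth changes}

Only the local oscillations of the two sequences can hide a change. Write
$\osc_{I}$ for the maximum minus the minimum over the block $I$, and put
\begin{equation*}
\Psi_{j}(\mu,\sigma)=\sum_{I\in\Pi_{j}}\frac{|I|}{n}\,
\Psi\left(\tfrac{1}{2}\osc_{I}\mu,\ \osc_{I}\sigma^{2}\right),
\qquad\Psi(0,\cdot)=0.
\end{equation*}

\textbf{Theorem 5}. \textit{Fix $M>0$, $0<a\leq b$ and $\eta>0$, and let
$j_n\geq 0$ be integers with $n2^{-j_{n}}\rightarrow\infty$. Then $\K_{n}$
detects}
\begin{equation*}
\{(\mu,\sigma)\in\Theta_{n}:\ d^{2}(\mu)\geq\Psi_{j_{n}}(\mu,\sigma)+\eta\}.
\end{equation*}

Let $\mathrm{TV}(\mu)=\sum_{t<n}|\mu_{t+1}-\mu_{t}|$, and define
$\mathrm{TV}(\sigma^{2})$ in the same way.

\medskip
\textbf{Corollary 1}. \textit{Let $M>0$ and $0<a<b$.}

(i) \textit{If $v_{n}=o(n)$ and $r>0$, then $\K_{n}$ detects the part of
$\Theta_{n}(r)$ on which
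$\min\{\mathrm{TV}(\mu),\mathrm{TV}(\sigma^{2})\}\leq v_{n}$.}

(ii) \textit{Restrict $\Theta_{n}(r)$ to pairs such that $\mu$ has at most
$m_{1}=m_{1}(n)$ breaks and $\sigma$ has at most $m_{2}=m_{2}(n)$ breaks.
Uniformly consistent tests of level $\alpha$ exist for every fixed $r>0$ if
and only if $\min(m_{1},m_{2})=o(n)$.}

\medskip
Part (i) covers the abrupt, logistic and exponential changes considered by
Boutahar (2011), for which $\mathrm{TV}(\mu)$ is bounded. For consistency,
either one of the two sequences may be arbitrary, but not both.

\section{Finite sample consequences}

Table 1 is computed from (\ref{psi}). The limit $\Psi$ is strictly smaller
than the two elementary bounds $M^{2}$ and $\Delta$. As $\Delta$ grows, it
quickly approaches $M^{2}$, which bounds $d^{2}(\mu)$ on $\Theta_{n}$.

\begin{center}
\textbf{Table 1}. {\small The limiting boundary}\\[4pt]
\begin{tabular}{|l|c|c|c|c|c|}
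\hline
$\Delta/M^{2}$ & 0.25 & 0.5 & 1 & 2 & 4\\ \hline
$\Psi(M,\Delta)/M^{2}$ & 0.244 & 0.443 & 0.699 & 0.912 & 0.993\\ \hline
\end{tabular}
\end{center}

The simulations of Boutahar (2011) use the levels $1$ and $2$ for the mean and
standard deviations between $0.5$ and $1.5$, so that $M=1/2$ and $\Delta=2$.
For one break and $n=1000$ the reported power is $100\%$. Now draw $1000$ pairs
$(\mu_t,\sigma_t^2)$ as in (\ref{hide}) and add $1.5$ to the means. We have
$P(\tau>2)\leq(4/\pi)e^{-\pi^{2}}<6.6\times10^{-5}$. By Hoeffding's
inequality, with probability at least $0.934(1-2e^{-5})>0.92$ every $\mu_{t}$
equals $1$ or $2$ and each level occurs at least $450$ times. The average
power of a $5\%$ test over all draws is at most $5\%$. Consequently every
$5\%$ test has power below $5.5\%$ against some alternative with these two
levels, each occurring at least $450$ times, and with standard deviations in
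the same range.

\bigskip
\noindent\textbf{\large Appendix. Proofs}
\medskip

We first prove a stability theorem for normal mixtures (Theorem A1), on which
the upper bounds rest, and then two lemmas for the lower bounds. The letters
$c$ and $C$ denote positive constants that depend only on the fixed parameters
and may change from line to line. We write $Z$ for a standard normal variable,
$\varphi_{v}$ for the $N(0,v)$ density, and $H_{k}(x)=E(x+\ii Z)^{k}$ for the
Hermite polynomials.

For a probability $G$ on pairs $(x,v)$, let $F_{G}$ be the distribution
function of the mixture $\int N(x,v)\,dG$. For a function $g$ put
\begin{equation*}
\widetilde{g}(x,v)=Eg(x+\sqrt{v}Z).
\end{equation*}
Then $\int g\,dF_{G}=\int\widetilde{g}\,dG$ and
$\partial_{v}\widetilde{g}=\frac{1}{2}\partial_{x}^{2}\widetilde{g}$. Note
that $\overline{F}_{I}=F_{G}$ when $G$ is the empirical law of
$(\mu_{t},\sigma_{t}^{2})_{t\in I}$.

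\medskip
\textit{Brownian motion} (see Borodin and Salminen (2002)). Let
\begin{equation*}
\omega_{l}=\frac{(2l+1)\pi}{2M},\qquad
\beta_{l}=\frac{32M^{2}(-1)^{l}}{\pi^{3}(2l+1)^{3}}.
\end{equation*}
For a starting point $|x|\leq M$ and for $w\geq0$,
\begin{equation}
\sum_{l\geq0}\beta_{l}\cos(\omega_{l}x)e^{-\omega_{l}^{2}w/2}
=E_{x}(M^{2}-W_{\tau\wedge w}^{2})=M^{2}-x^{2}-E_{x}(\tau\wedge w).
\label{V}
\end{equation}
At $x=0$ this gives (\ref{psi}). A path from $0$ visits $\{-x,x\}$ before it
exits, so $E_{x}(\tau\wedge w)\leq\Psi(M,w)$. Since $\tau$ increases with $M$
and $E_0\tau=M^{2}$,
\begin{equation}
|\Psi(M',\Delta')-\Psi(M,\Delta)|\leq|M'^{2}-M^{2}|+|\Delta'-\Delta|.
\label{lip}
\end{equation}
From the starting point $0$ we have $P(\tau\leq w)\leq2e^{-M^{2}/(2w)}$, and
$\tau$ has the density
\begin{equation}
f_{\tau}(w)=\frac{2M}{\sqrt{2\pi w^{3}}}\sum_{l\geq0}(-1)^{l}(2l+1)
e^{-(2l+1)^{2}M^{2}/(2w)}.  \label{ftau}
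\end{equation}
On the event $\{\tau>w\}$, the variable $W_{w}$ has the subdensity
\begin{equation}
M^{-1}\sum_{l\geq0}\cos(\omega_{l}x)e^{-\omega_{l}^{2}w/2},\qquad|x|<M.
\label{kill}
\end{equation}

\textit{Polynomials} (see Rivlin (1990) and Szeg\H{o} (1975)). The Chebyshev
polynomial $T_{k}$ satisfies
\begin{equation}
\max_{[-1,1]}|T_{k}^{(l)}|\leq\frac{k^{2l}}{l!},\qquad
\tfrac{1}{2}e^{k\sqrt{x}}\leq T_{k}(1+2x)\leq e^{2k\sqrt{x}}
\quad(0\leq x\leq1).  \label{cheb}
\end{equation}
A polynomial $p$ of degree at most $k$ with $|p|\leq1$ on $[-1,1]$ satisfies
$|p'|\leq k^{2}$ on that interval (Markov's inequality) and $|p|\leq|T_{k}|$
outside it. Finally, a measure with a positive density on an interval and with
finite moments has a Gauss quadrature. This is a positive measure on $k$
interior points with the same moments of orders $0,\dots,2k-1$.

\medskip
\textbf{Lemma A1}. \textit{Fix $M,b>0$ and $0<\eta<1$, and let $\epsilon$ be
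small enough. Suppose that $G$ is carried by $[-M,M]\times(0,b]$ and that
$\dist_{m}(F_{G})<\epsilon$. Then $|m|\leq M+C\epsilon$, and there is a
probability $\nu$ on $(0,C]$ such that the functional}
\begin{equation*}
D(g)=\int\widetilde{g}\,dG-\int\widetilde{g}(m,v)\,d\nu(v)
\end{equation*}
\textit{satisfies, for all integers $l\geq1$ and all $\omega>0$,}
\begin{equation}
|D((y-m)^{l})|\leq\epsilon^{1-\eta}(Cl)^{l/2},\qquad
|D(\cos\omega y)|\leq C\omega\epsilon^{1-\eta}.  \label{D}
\end{equation}

\textbf{Proof}. Choose $\nu_{0}$ with
$\Vert F_{G}-F_{m,\nu_{0}}\Vert_{\infty}<\epsilon$. Then
$|F_{G}(m)-1/2|<\epsilon$. If $m>M$, we have
$F_{G}(m)\geq\Phi((m-M)/\sqrt{b})$, and so $m-M\leq C\epsilon$. The case
$m<-M$ is symmetric.

Let $y_{0}=|m|+M+\sqrt{2b\log(1/\epsilon)}$ and $B=4b/\eta$. Since
$1-F_{G}(m+y_{0})\leq\epsilon$,
\begin{equation*}
\nu_{0}((B,\infty))\leq\frac{2\epsilon}{1-\Phi(y_{0}/\sqrt{B})}
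=\epsilon^{1-\eta/4+o(1)}.
\end{equation*}
Move this mass to the point $B$ and call the resulting measure $\nu$. The
function $S=F_{G}-F_{m,\nu}$ satisfies both $|S(y)|\leq\epsilon^{1-\eta/2}$
and $|S(y)|\leq Ce^{-y^{2}/C}$. The geometric mean of these bounds, with
weights $1-\eta/2$ and $\eta/2$, gives
$|S(y)|\leq C\epsilon^{1-\eta}e^{-y^{2}/C}$. Now (\ref{D}) follows from
$D(g)=-\int g'S\,dy$. \hfill$\square$

\medskip
\textbf{Theorem A1}. \textit{Suppose that $G$ is carried by
$[-M,M]\times[a,b]$ and that $\dist_{m}(F_{G})<\epsilon$. Put
$L=\log(1/\epsilon)$. As $\epsilon\rightarrow0$, uniformly in $G$ and $m$,}
\begin{align}
\int(x-m)^{2}dG&\leq\Psi(M,\Delta)+CL^{-2/3}&&\text{\textit{if} }a<b,
\label{st1}\\
\int(x-m)^{2}dG&\leq(1+o(1))\frac{M^{2}\log L}{4L}&&\text{\textit{if} }a=b.
\label{st2}
\end{align}

\textbf{Proof}. Replace $M$ by $\max(M,|m|)$. By Lemma A1 and (\ref{lip}) this
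changes the right sides by $O(\epsilon)$, and the constants below are locally
uniform in $M$. So we may assume that $|m|\leq M$.

\smallskip
\textit{Proof of (\ref{st1}), first step.} Take $\nu$ from Lemma A1 with
$\eta=1/2$. We show that almost all of its mass is within $CL^{-2/3}$ of
$[a,b]$. For an even integer $k$ let
\begin{equation*}
f(v)=T_{k}\left(\frac{2v-a-b}{\Delta}\right)=\sum_{l=0}^{k}f_{l}v^{l},\qquad
g(y)=\sum_{l=0}^{k}f_{l}\frac{(y-m)^{2l}}{(2l-1)!!}.
\end{equation*}
We have $\sum|f_{l}|\leq C^{k}$ and $(2l-1)!!\geq(l/e)^{l}$. Hence (\ref{D})
gives $|D(g)|\leq\epsilon^{1/2}C^{k}$. Choose $k\sim c_{0}L$, with $c_{0}>0$
so small that $|D(g)|\leq1$.

The polynomial $\widetilde{g}$ is even in $x-m$, solves the heat equation and
equals $f(v)$ at $x=m$. Therefore
\begin{equation*}
\widetilde{g}(x,v)=\sum_{l=0}^{k}\frac{2^{l}(x-m)^{2l}}{(2l)!}f^{(l)}(v).
\end{equation*}
By (\ref{cheb}) and $\binom{3l}{l}\leq8^{l}$, on $[-M,M]\times[a,b]$ we get
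\begin{equation*}
|\widetilde{g}|\leq\sum_{l\geq0}\frac{(Ck^{2})^{l}}{l!\,(2l)!}
\leq\sum_{l\geq0}\frac{(8Ck^{2})^{l}}{(3l)!}\leq\exp(C'k^{2/3}).
\end{equation*}
Thus $\int(1+f)\,d\nu\leq2+\exp(C'k^{2/3})$. Put $\delta=C_{1}k^{-2/3}$ and
$J=[a-\delta,b+\delta]$. Since $k$ is even, $1+f\geq0$ everywhere. Outside $J$
we have $f\geq\frac{1}{2}\exp(k^{2/3}\sqrt{C_{1}/\Delta})$ by (\ref{cheb}).
For a large enough constant $C_{1}$ it follows that
\begin{equation}
\nu(J^{c})\leq\exp(-(a+1)k^{2/3}).  \label{nuJ}
\end{equation}

\textit{Proof of (\ref{st1}), second step.} Now let
\begin{equation*}
g(y)=\sum_{\omega_{l}\leq k^{1/3}}\beta_{l}e^{a\omega_{l}^{2}/2}
\cos(\omega_{l}y).
\end{equation*}
Then $\widetilde{g}(x,v)$ is a partial sum of the series (\ref{V}) at $w=v-a$.
For $v\geq a$ the omitted terms add up to at most $Ck^{-2/3}$ in absolute
value. Hence
\begin{equation}
\int\widetilde{g}\,dG\leq M^{2}-\int x^{2}dG+Ck^{-2/3},  \label{up}
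\end{equation}
and, for $a\leq v\leq b+\delta$,
\begin{equation}
\widetilde{g}(m,v)\geq M^{2}-m^{2}-\Psi(M,\Delta)-\delta-Ck^{-2/3}.
\label{low}
\end{equation}
For $a-\delta\leq v<a$ we use $\omega_{l}^{2}\delta\leq C_{1}$ to obtain
\begin{equation*}
|\widetilde{g}(m,v)-\widetilde{g}(m,a)|\leq
C\delta\sum_{\omega_{l}\leq k^{1/3}}|\beta_{l}|\omega_{l}^{2}
\leq C\delta\log k.
\end{equation*}
This is eventually smaller than $\Psi(M,\Delta)$, while
$\widetilde{g}(m,a)\geq M^{2}-m^{2}-Ck^{-2/3}$. So (\ref{low}) holds on the
whole of $J$.

For all $v>0$ we have $|\widetilde{g}(m,v)|\leq C\exp(ak^{2/3}/2)$. By
(\ref{nuJ}), the set $J^{c}$ contributes $O(\exp(-k^{2/3}))$ to
$\int\widetilde{g}(m,v)\,d\nu$. By (\ref{D}),
$|D(g)|\leq C\epsilon^{1/2}\exp(ak^{2/3}/2)\leq\epsilon^{1/3}$. Comparing
(\ref{up}) with (\ref{low}), we conclude that
\begin{equation*}
\int x^{2}dG-m^{2}\leq\Psi(M,\Delta)+Ck^{-2/3}.
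\end{equation*}
Since $\int x\,dG-m=D(y-m)=O(\epsilon^{1/2})$, this proves (\ref{st1}).

\smallskip
\textit{Proof of (\ref{st2}).} Fix $0<\eta<1/2$ and take $\nu$ from Lemma A1.
Let $k\sim(1-2\eta)L/\log L$ be an odd integer, and put
\begin{equation*}
\delta=\frac{M^{2}}{4k},\qquad
p(w)=\frac{H_{k}(w/\sqrt{\delta})}{\sqrt{k!}},\qquad
\lambda=\frac{1}{k^{2}(1+2\eta)^{k}},
\end{equation*}
\begin{equation*}
q(w)=w^{2}+\lambda\{M^{2}-(m+w)^{2}\}p(w)^{2},\qquad
g(y)=Eq(y-m+\ii\sqrt{b}Z).
\end{equation*}
The absolute values of the coefficients of $p$ sum to at most
$E(\delta^{-1/2}+|Z|)^{k}/\sqrt{k!}\leq C^{k}$. The same type of bound holds
for $q$, which has degree $2k+2$. Expanding $g$ in powers of $y-m$ and using
(\ref{D}), we get
\begin{equation*}
|D(g)|\leq\epsilon^{1-\eta}(Ck)^{k+1}\leq\epsilon^{\eta/2}.
\end{equation*}
Also $\widetilde{g}(x,b)=q(x-m)\geq(x-m)^{2}$ for $|x|\leq M$. As $\eta$ is
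arbitrary, it is enough to prove that, for large $k$,
\begin{equation}
\widetilde{g}(m,v)=Eq(\sqrt{v-b}\,Z)\leq(1+2\eta)\delta
\qquad\text{for all }v>0.  \label{axis}
\end{equation}
Here the square root is imaginary when $v<b$. The odd part of $q$ has
expectation zero, so $q$ may be replaced by
$w^{2}+\lambda(M^{2}-m^{2}-w^{2})p(w)^{2}$. Since $p$ is odd, this expression
is nonpositive for imaginary $w$. That settles the case $v\leq b$.

Let $v=b+\delta u$ with $u>0$, and put $\Lambda(u)=EH_{k}(\sqrt{u}Z)^{2}/k!$.
Mehler's formula states that
$\sum_{k}z^{k}H_{k}(x)^{2}/k!=(1-z^{2})^{-1/2}\exp(zx^{2}/(1+z))$. At
$x=\sqrt{u}Z$, and for small $z>0$, the right side has expectation
$(1-z)^{-1/2}(1-(2u-1)z)^{-1/2}$. Hence
\begin{equation*}
\Lambda(u)=\sum_{l=0}^{k}\gamma_{l}\gamma_{k-l}(2u-1)^{l},\qquad
\gamma_{l}=4^{-l}\binom{2l}{l}.
\end{equation*}
The weights $\gamma_{l}\gamma_{k-l}$ sum to one, and $\gamma_{k}\geq1/(2k)$.
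For $u\leq1+\eta$ we therefore have
\begin{equation*}
\widetilde{g}(m,v)/\delta\leq u+4k\lambda\Lambda(u)\leq1+\eta+4/k,
\end{equation*}
which gives (\ref{axis}) in this range.

For $u\geq1+\eta$, the identity
$x^{2}\varphi_{u}=u\varphi_{u}+2u^{2}\partial_{u}\varphi_{u}$ gives
\begin{equation*}
\widetilde{g}(m,v)/\delta\leq u+\lambda\{(4k-u)\Lambda(u)-2u^{2}\Lambda'(u)\}.
\end{equation*}
As a function of $\log(2u-1)$, $\log\Lambda$ is convex and vanishes at zero.
Its slope is thus at least
$\log\Lambda(u)/\log(2u-1)\geq k-\log(2k)/\log(1+2\eta)$. It follows that, for
large $k$ and all $u\geq1+\eta$,
\begin{equation*}
\frac{2u^{2}\Lambda'(u)}{\Lambda(u)}\geq\frac{4u^{2}}{2u-1}(k-C\log k)
\geq4\left(1+\frac{\eta^{2}}{1+2\eta}\right)(k-C\log k)\geq4k.
\end{equation*}
So $\widetilde{g}(m,v)/\delta\leq u(1-\lambda\Lambda(u))$. This is at most
$1+2\eta$ for $u\leq1+2\eta$. For larger $u$ it is negative, because
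$\lambda\Lambda(u)\geq\lambda(1+4\eta)^{k}/(2k)>1$. This proves (\ref{axis}).
\hfill$\square$

\medskip
We write $\chi^{2}(F,F_{0})=\int(dF/dF_{0}-1)^{2}dF_{0}$.

\medskip
\textbf{Lemma A2}. (i) \textit{Let the pairs $(\mu_{t},\sigma_{t}^{2})$ be
independent with law $G_{n}$. If $P((\mu,\sigma)\in A_{n})\rightarrow1$ and
$\chi^{2}(F_{G_{n}},N(0,B_{n}))=o(1/n)$ for some $B_{n}>0$, then $A_{n}$ is
undetectable.}

(ii) \textit{Let $G$ be carried by $[-M,M]\times[B-s,B]$, with $0\leq s<B$. If
$F_{G}$ and $N(0,B)$ have the same moments up to order $N$, then}
\begin{equation*}
\chi^{2}(F_{G},N(0,B))\leq\sum_{l>N}
\left\{\frac{2e}{B}\left(\frac{M^{2}}{l}+s\right)\right\}^{l}.
\end{equation*}

\textbf{Proof}. (i) The observations are independent with law $F_{G_{n}}$. The
divergence of their joint law from $N(0,B_{n})^{\otimes n}$ is
$(1+o(1/n))^{n}-1\rightarrow0$. A test of level $\alpha$ thus has average
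power at most $\alpha+o(1)$, and this remains true after conditioning on
$A_{n}$.

(ii) The density ratio is square integrable, and by Parseval's identity the
divergence equals $\sum_{l\geq1}(\int H_{l}(y/\sqrt{B})\,dF_{G})^{2}/l!$. The
terms with $l\leq N$ vanish. For the others we use $l!\geq(l/e)^{l}$ and
\begin{equation*}
\left|EH_{l}\left(\frac{x+\sqrt{v}Z}{\sqrt{B}}\right)\right|
=\frac{|E(x+\ii\sqrt{B-v}\,Z)^{l}|}{B^{l/2}}
\leq\frac{(M+\sqrt{sl})^{l}}{B^{l/2}}.\qquad\square
\end{equation*}

\textbf{Lemma A3}. \textit{Fix $0<s\leq M^{2}$, and let $Q$ be the law of
$\tau$ restricted to $[0,s]$. There is $c_{1}>0$ such that, for large $k$, all
nodes of the $k$-point Gauss quadrature of $Q$ are at least $c_{1}k^{-2/3}$.}

\medskip
\textbf{Proof}. Let $w_{1}$ be the smallest node, and let $p$ be a polynomial
of degree $k-1$ that vanishes at the other nodes. The quadrature is exact in
degree $2k-1$, so
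\begin{equation}
w_{1}=\int wp^{2}dQ\Big/\int p^{2}dQ.  \label{ray}
\end{equation}
Put $\rho=k^{-2/3}$ and normalize $p$ by $\max_{[\rho,s]}|p|=1$. By Markov's
inequality, $|p|\geq1/2$ on a subinterval of $[\rho,s]$ of length $ck^{-2}$.
For $w\leq M^{2}$ the terms of the alternating series (\ref{ftau}) decrease,
and its sum is at least half of the first term. So
$f_{\tau}\geq ce^{-M^{2}/(2\rho)}$ on $[\rho,s]$, and
\begin{equation*}
\int p^{2}dQ\geq\exp(-Ck^{2/3}).
\end{equation*}
On $[0,\rho]$ we have $|p|\leq T_{k}(1+2\rho/(s-\rho))\leq\exp(Ck^{2/3})$ by
(\ref{cheb}). Hence, for $c_{1}\leq1/2$,
\begin{equation*}
\int_{0}^{2c_{1}\rho}p^{2}dQ\leq
2\exp\left\{\left(2C-\frac{M^{2}}{4c_{1}}\right)k^{2/3}\right\}.
\end{equation*}
If $c_{1}$ is small, this is at most half of $\int p^{2}dQ$. Then (\ref{ray})
gives $w_{1}\geq c_{1}\rho$. \hfill$\square$

\bigskip\textbf{A1. Proof of Theorem 1}
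\medskip

Under $H_{0}$ every $\overline{F}_{I}$ is of the form $F_{\mu_{1},\nu}$, so
$\kappa_{n}=0$. In general, $\dist_{m}$ is $1$-Lipschitz for the supremum
norm, and hence
\begin{equation*}
|\K_{n}-\kappa_{n}|\leq\max_{j}U_{j},\qquad
U_{j}=2^{-j}\sum_{I\in\Pi_{j}}\sqrt{|I|}\,
\Vert\widehat{F}_{I}-\overline{F}_{I}\Vert_{\infty}.
\end{equation*}
Let $(S_{i})$ be a simple symmetric random walk. Symmetrization, which
requires only independence, and L\'{e}vy's inequality give
\begin{equation*}
|I|\,E\Vert\widehat{F}_{I}-\overline{F}_{I}\Vert_{\infty}
\leq2E\max_{i\leq|I|}|S_{i}|\leq2\sqrt{2|I|}.
\end{equation*}
Thus $EU_{j}<3$. Changing one observation in $I$ changes $U_{j}$ by at most
$2^{-j}|I|^{-1/2}$, and the squares of these $n$ bounds sum to $2^{-j}$. The
bounded differences inequality (McDiarmid (1989)) yields
$P(U_{j}>c_{\alpha})\leq\theta^{2^{j}}$, where $\theta=\alpha/(1+\alpha)$. The
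sum over $j$ is at most $\theta/(1-\theta)=\alpha$. \hfill$\square$

\medskip
Since (\ref{conc}) holds for every $\alpha$, the statistic $\K_{n}$ detects
$A_{n}$ whenever $\inf_{A_{n}}\kappa_{n}\rightarrow\infty$. Let $G$ be the
empirical law of all $n$ pairs $(\mu_t,\sigma_t^2)$. Taking $j=0$, we see that
it suffices to have, for large $n$ and throughout $A_{n}$,
\begin{equation}
\dist_{m}(F_{G})\geq\epsilon_{n}=n^{-1/2}\log n\qquad\text{for all }m.
\label{crit}
\end{equation}

\medskip\textbf{A2. Proof of Theorem 2}
\medskip

(i) After a translation, $|\mu_{t}|\leq M$ for all $t$. If (\ref{crit}) fails
at some $m$, then (\ref{st1}) gives
\begin{equation*}
d^{2}(\mu)\leq\int(x-m)^{2}dG\leq\Psi(M,\Delta)+C(\log n)^{-2/3}.
\end{equation*}
So (i) holds with any larger constant.

(ii) The idea is to start the construction (\ref{hide}) from a variance
slightly above $b$. Early exits would then produce variances above $b$, and we
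remove them by quadrature. Put
\begin{equation*}
s=\min(\Delta,M^{2},b/12),\qquad k=\lceil\log n\rceil,\qquad
\delta=c_{1}k^{-2/3},\qquad B=b+\delta,
\end{equation*}
with $c_{1}$ from Lemma A3 and $n$ so large that $\delta<s$. Let $\tau'$ be
independent of $W$, with the normalized $k$-point Gauss quadrature of $Q$ as
its law. Then $\delta\leq\tau'\leq s$. Let $T=\tau\wedge(\Delta+\delta)$, and
let $G_{n}$ be the law of
\begin{equation*}
(X,V)=\left\{
\begin{array}{ll}
(W_{\tau},\,B-\tau') & \text{if }\tau\leq s,\\
(W_{T},\,B-T) & \text{if }\tau>s.
\end{array}\right.
\end{equation*}
In both cases $X=W_{T}$, $|X|\leq M$ and $a\leq V\leq b$. Hence $EX=0$ and
\begin{equation}
EX^{2}=\Psi(M,\Delta+\delta)\geq\Psi(M,\Delta)+\delta P(\tau>\Delta+s).
\label{gain}
\end{equation}

Define $G_{n}'$ in the same way, but with the pair $(W_{s},B-s)$ on
$\{\tau>s\}$. By the strong Markov property, both choices contribute to the
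mixture the law of $W_{B}$ restricted to $\{\tau>s\}$. So
$F_{G_{n}}=F_{G_{n}'}$, and $G_{n}'$ is carried by $[-M,M]\times[B-s,B]$.

If $\tau'$ were replaced by $\tau$, the mixture would be exactly $N(0,B)$. The
sign of $W_{\tau}$ is independent of $\tau$, and $E(\pm M+\sqrt{B-w}\,Z)^{l}$
is a polynomial in $w$ of degree at most $l/2$. Therefore $F_{G_{n}'}$ has the
moments of $N(0,B)$ up to order $4k-2$. Since $2es/B\leq e/6<1/2$, Lemma
A2(ii) gives, for large $n$,
\begin{equation*}
\chi^{2}(F_{G_{n}},N(0,B))\leq\sum_{l>4k-2}2^{-l}=o(1/n).
\end{equation*}
For independent pairs with law $G_{n}$, Chebyshev's inequality shows that
$d^{2}(\mu)\geq EX^{2}-n^{-1/3}$ with probability tending to one. The result
follows from (\ref{gain}) and Lemma A2(i). \hfill$\square$

\bigskip\textbf{A3. Proof of Theorem 3}
\medskip

Detection follows from (\ref{st2}) and (\ref{crit}), as in A2, because
$\log(1/\epsilon_{n})\sim\frac{1}{2}\log n$.

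For the converse let $k=\lceil(1+\eta)\log n/(2\log\log n)\rceil$ and
$\delta=M^{2}/(4k)$. Take $\sigma_{t}^{2}=b$, and draw the $\mu_{t}$
independently from the $k$-point Gauss quadrature of $N(0,\delta)$. The zeros
of $H_{k}$ lie in $[-2\sqrt{k},2\sqrt{k}]$, so $|\mu_{t}|\leq M$. The mixture
has the moments of $N(0,b+\delta)$ up to order $2k-1$. By Lemma A2(ii) with
$s=\delta$, its divergence from that law is at most
$2(C/k)^{2k}=n^{-1-\eta+o(1)}$. With probability tending to one,
$d^{2}(\mu)\geq\delta-n^{-1/3}\geq(1-\eta)r_{n}$. Lemma A2(i) completes the
proof. \hfill$\square$

\bigskip\textbf{A4. Proof of Theorem 4}
\medskip

(i) Write $h=h_{n}$ and $\omega=\pi/h$, and translate the two levels to
$\pm h/2$. There is $0<\eta<1/2$ such that $\omega^{2}b\leq(1-2\eta)\log n$
for large $n$. Suppose that (\ref{crit}) fails at $m$, and apply Lemma A1 with
a fixed $M\geq\sup_{n}h_{n}$. Since $|\int x\,dG|\leq(1-2p)h/2$, the bounds
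(\ref{D}) for $l=1$ and $l=2$ give
\begin{equation*}
\omega|m|\leq(1-2p)\frac{\pi}{2}+o(1),\qquad
\int v\,d\nu\leq b+h^{2}+C\epsilon_{n}^{1-\eta}.
\end{equation*}
For $g(y)=\cos\omega y$ we have
$\widetilde{g}(x,v)=\cos(\omega x)e^{-\omega^{2}v/2}$. This vanishes at both
levels, whatever the variance. By Jensen's inequality,
\begin{equation*}
|D(g)|=\cos(\omega m)\int e^{-\omega^{2}v/2}d\nu\geq ce^{-\omega^{2}b/2}
\geq cn^{-1/2+\eta}.
\end{equation*}
On the other hand, (\ref{D}) gives $|D(g)|\leq n^{-1/2+\eta/2+o(1)}$. For
large $n$ this is a contradiction.

(ii) Let $M=h_{n}/2$, which tends to zero. Let $G_{n}$ be the law of the pair
that equals $(W_{\tau},b-\tau)$ if $\tau<b$ and $(W_{\tau},b)$ otherwise. The
levels $\pm M$ are equally likely, so $(\mu,\sigma)\in R_{n}(h_{n})$ with
probability tending to one. The density of $F_{G_{n}}$ is
\begin{equation*}
\varphi_{b}(y)-\zeta(y)+\tfrac{1}{2}P(\tau\geq b)
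\{\varphi_{b}(y-M)+\varphi_{b}(y+M)\},
\end{equation*}
where $\zeta$ is the subdensity (\ref{kill}) at $w=b$. Put
$\theta=\exp(-\pi^{2}b/(2h_{n}^{2}))$. For large $n$ we have
$\zeta\leq2\theta/M$ on $(-M,M)$, and so $P(\tau\geq b)\leq4\theta$. Hence
\begin{equation*}
\chi^{2}(F_{G_{n}},N(0,b))\leq Ch_{n}^{-1}\exp(-\pi^{2}b/h_{n}^{2})=o(1/n),
\end{equation*}
and Lemma A2(i) applies.

(iii) Let $\psi$ be a probability density with compact support in $(a,b)$ and
of Gevrey order $3/2$, so that
$\Vert\psi^{(l)}\Vert_{\infty}\leq C^{l+1}(l!)^{3/2}$. Taylor's formula and
the heat equation give, uniformly in $v\in[a,b]$,
\begin{equation*}
\frac{\varphi_{v}(y-h)+\varphi_{v}(y+h)}{2}
=\sum_{l\geq0}\frac{(2h^{2})^{l}}{(2l)!}\partial_{v}^{l}\varphi_{v}(y).
\end{equation*}
Multiply by $\psi(v)$ and integrate by parts. The right side becomes
$\int_{a}^{b}\varphi_{v}(y)\xi(v)\,dv$, where
\begin{equation*}
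\xi=\sum_{l\geq0}\frac{(-2h^{2})^{l}}{(2l)!}\psi^{(l)}.
\end{equation*}
This series converges uniformly, because $(2l)!\geq(l!)^{2}$, and $\int\xi=1$.
Choose $0<\theta<1/2$ so small that $\theta\xi+(1-\theta)/\Delta\geq0$ on
$[a,b]$.

Draw the pairs independently as follows. With probability $\theta$, take
$\mu_{t}=\pm h$ with a fair sign and draw $\sigma_{t}^{2}$ from $\psi$.
Otherwise take $\mu_{t}=0$ and $\sigma_{t}^{2}$ uniform on $[a,b]$. The
observations have exactly the same law as when all means are zero and the
variances are drawn from the density $\theta\xi+(1-\theta)/\Delta$. Every test
of level $\alpha$ therefore has average power at most $\alpha$. The law of
large numbers gives the claim with $p'=\theta/3$. \hfill$\square$

\bigskip\textbf{A5. Proofs of Theorem 5 and Corollary 1}
\medskip

Consider the rectangles $[-M',M']\times[a',b']$ with $0\leq M'\leq M$ and
$a\leq a'\leq b'\leq b$. By (\ref{lip}), there is a finite family of
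nondegenerate rectangles such that each of the former is contained in a member
whose value of $\Psi$ is larger by at most $\eta/4$. Apply (\ref{st1}) to each
member of this family. By translation invariance we obtain $\epsilon>0$ such
that, for all $(\mu,\sigma)\in\Theta_{n}$, all blocks $I$ and all $m$, the
inequality $\dist_{m}(\overline{F}_{I})<\epsilon$ implies
\begin{equation}
\frac{1}{|I|}\sum_{t\in I}(\mu_{t}-m)^{2}\leq
\Psi\left(\tfrac{1}{2}\osc_{I}\mu,\ \osc_{I}\sigma^{2}\right)+\frac{\eta}{2}.
\label{loc}
\end{equation}
Fix $m$, and let $\theta$ be the proportion of dates that lie in blocks of
$\Pi_{j_{n}}$ with $\dist_{m}(\overline{F}_{I})\geq\epsilon$. If $\theta<1$,
then (\ref{loc}) holds for at least one block, and so $(\mu_{t}-m)^{2}\leq C$
for all $t$. Summing over the blocks gives
\begin{equation*}
d^{2}(\mu)\leq\Psi_{j_{n}}(\mu,\sigma)+\eta/2+C\theta.
\end{equation*}
On the set in Theorem 5 it follows that $\theta\geq c$ for every $m$. Hence
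$\kappa_{n}\geq c\epsilon\sqrt{n2^{-j_{n}}}\rightarrow\infty$, which proves
Theorem 5.

For part (i) of the corollary, choose $j_{n}$ such that
$n2^{-j_{n}}\rightarrow\infty$ and $v_{n}2^{-j_{n}}\rightarrow0$. We have
$\Psi(M',\Delta')\leq\min(M'^{2},\Delta')$, and the oscillations of a sequence
over the blocks sum to at most its total variation. Thus
$\Psi_{j_{n}}\leq Cv_{n}2^{-j_{n}}\rightarrow0$, and Theorem 5 applies with
$\eta=r/2$.

In part (ii), sufficiency follows from (i), since
$\mathrm{TV}(\mu)\leq2Mm_{1}$ and $\mathrm{TV}(\sigma^{2})\leq\Delta m_{2}$.
Conversely, suppose that $\min(m_{1},m_{2})\geq\gamma n$ along a subsequence,
with $0<\gamma<1$. Draw the first $\lfloor\gamma n\rfloor$ pairs as in
(\ref{hide}) and set the others equal to $(0,b)$. Each sequence has at most
$\gamma n$ breaks, the observations are independent $N(0,b)$, and
$d^{2}(\mu)\rightarrow\gamma\Psi(M,\Delta)$ in probability. So no test of
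level $\alpha$ is uniformly consistent when $r<\gamma\Psi(M,\Delta)$.
\hfill$\square$

\end{document}
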